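# A SHORT PROOF OF THE ORACLE PROPERTY OF SCAD-PENALIZED COMPOSITE QUANTILE REGRESSION WITH NONNEGATIVE WEIGHTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Jiang, Jiang, and Song (2012) stated that SCAD-penalized weighted composite quantile regression (WCQR) has the oracle property in nonlinear models with $p_n$ parameters when $p_n^3/n\to0$. As printed, their theorem is false. We prove its full conclusion, at the same growth rate, after adding four conditions. The weights are nonnegative, the true submodel satisfies a nondegeneracy condition and a Lindeberg-type condition, and, if its dimension is unbounded, the error density is Hölder of order $1/2$ at the chosen quantiles. Counterexamples show that none of the four can be deleted. The last three are automatic when the true submodel does not change with $n$. The proof shows that the objective decreases toward one explicit point. It uses moment calculations and a single union bound, and needs no uniform expansion of the loss.

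*Key words and phrases:* Composite quantile regression, diverging number of parameters, leave-one-out, oracle property, SCAD.

## 1. Introduction

The oracle property of the SCAD penalty was established by Fan and Li (2001) for smooth likelihoods, and by Fan and Peng (2004) for a diverging number of parameters. Losses that combine several quantiles were studied by Koenker (1984), and in variable selection by Zou and Yuan (2008) and Bradic, Fan, and Wang (2011). Jiang, Jiang, and Song (2012), hereafter JJS, considered the nonlinear model

$$y_i=f(\mathbf x_i,\boldsymbol\beta_n)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

with $\boldsymbol\beta_n\in\mathbb R^{p_n}$. Their main result (Theorem 2 there) says that, when $p_n^3/n\to0$, the SCAD-penalized WCQR estimator finds the zero coefficients and estimates the others as well as if the zeros were known.

The argument of JJS has three stages: a quadratic expansion of the loss for consistency, a comparison of losses for sparsity, and a linearization of the score for normality. Their remainders are estimated by means and variances at a fixed parameter value. The estimates are then used over a set of growing dimension, or at the estimator itself, which requires a further uniformity argument.

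The established way to supply such an argument is stochastic equicontinuity, as in Welsh (1989) and He and Shao (2000). For linear quantile regression, He and Shao require $p_n^3(\log p_n)^2/n\to0$, which is more restrictive than the condition of JJS; see He, Pan, Tan, and Zhou (2023) for a review. The general theory of Gauss and Nagler (2024) allows nonlinear models and SCAD, but it obtains normality through chaining and assumes a continuous score.

The theorem of JJS cannot be proved verbatim. A negative weight destroys all local minimizers for infinitely many $n$, and with positive weights the printed conditions still admit three kinds of counterexample. We therefore add four conditions: nonnegative weights, nondegeneracy and a Lindeberg-type condition for the true submodel, and Hölder continuity of the error density when that submodel has unbounded dimension. None can be deleted. We keep the rate $p_n^3/n\to0$ and assume nothing further about the irrelevant variables.

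Our proof replaces the three stages by one inequality. Let $U$ be the linear statistic that the rescaled oracle estimator is expected to equal. We show that, in a ball about the truth and away from $U$, a step toward $U$ strictly lowers the objective. Existence, consistency and normality follow together, and sparsity takes one more line. There are two reasons why this is easy.

1. The score has to be small only at the single point $U$. Since $U$ is a sum of independent terms, this is a variance calculation.
2. Uniformity is needed only in a lower bound for a sum of nonnegative terms. Constants may be lost there, so one crude net suffices.

No chaining, symmetrization, or Vapnik–Chervonenkis theory is used.

The ingredients have precedents. Comparison with the minimizer of a quadratic approximation is the method of Pollard (1991) and Hjort and Pollard (1993), and monotonicity of the score was exploited by Jurečková (1977). Deleting two observations to compute a covariance is familiar from Rogers and Wagner (1978) and Bousquet and Elisseeff (2002). Leave-one-out arguments for high-dimensional regression appear in El Karoui et al. (2013). Our lower bound follows the small-ball idea of Mendelson (2015), and the sparsity step follows Fan and Li (2001). Bradic, Fan, and Wang (2011) already restricted their weights to be nonnegative, in order to keep convexity.

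Section 2 states the theorems and Section 3 discusses the added conditions. The precise conditions and all proofs are in the Appendix.

## 2. Oracle Model Selection with the SCAD Penalty

### 2.1. The estimator

The pairs $(\mathbf x_i,\varepsilon_i)$ in (1.1) are i.i.d., and $\varepsilon_i$ is independent of $\mathbf x_i$. The law of $\mathbf x_i$ may depend on $n$, while $\varepsilon_i$ has a fixed distribution function $G$ with density $g$. The true parameter is $\boldsymbol\beta_n^*=(\boldsymbol\beta_{n1}^{*\prime},\mathbf 0')'$, where $\boldsymbol\beta^*_{n1}$ has $s_n$ entries, all nonzero.

Fix levels $0<\tau_1<\dots<\tau_K<1$ and a unit vector $\boldsymbol\omega$ of weights. With $\rho_\tau(t)=t\{\tau-I(t<0)\}$, the objective is

$$Q_n(\boldsymbol\beta_n,\mathbf b)=\sum_{k=1}^K\omega_k\sum_{i=1}^n\rho_{\tau_k}\{y_i-f(\mathbf x_i,\boldsymbol\beta_n)-b_k\}+n\sum_{j=1}^{p_n}p_{\lambda_n}(|\beta_{nj}|). \tag{2.1}$$

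Here $p_\lambda$ is the SCAD penalty with fixed parameter $a>2$. In particular, $p_\lambda(t)=\lambda t$ on $[0,\lambda]$ and $p_\lambda$ is constant on $[a\lambda,\infty)$. A level with $\omega_k=0$ does not enter (2.1) and is discarded.

Let $b_k^*$ be the $\tau_k$-quantile of $G$, $g_k=g(b_k^*)$, and $\mathbf g=(g_1,\dots,g_K)'$. Put $Z_i=\nabla f(\mathbf x_i,\boldsymbol\beta_n^*)$, and let $Z_{i1}$ consist of its first $s_n$ entries. Write $\boldsymbol\mu_{n1}=EZ_{i1}$, $\mathbf G_{n11}=\mathrm{Var}(Z_{i1})$, and

$$\zeta_i=\sum_{k=1}^K\omega_k\{I(\varepsilon_i<b_k^*)-\tau_k\},\qquad 
\sigma^2(\boldsymbol\omega)=\frac{\mathrm{Var}(\zeta_i)}{(\boldsymbol\omega'\mathbf g)^2}=\frac{\sum_{k,l}\omega_k\omega_l\{\min(\tau_k,\tau_l)-\tau_k\tau_l\}}{(\boldsymbol\omega'\mathbf g)^2}.$$

As in the proofs of JJS, with $n_p=n/p_n$, a local minimizer is *root-$n_p$ consistent* if $\|\hat{\boldsymbol\beta}_n-\boldsymbol\beta_n^*\|+\|\hat{\mathbf b}-\mathbf b^*\|=O_p(n_p^{-1/2})$.

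### 2.2. Consistency and the oracle property

Conditions $(B_1)$–$(B_3)$ and $(C)$ below are those of JJS. Conditions $(D_1)$–$(D_4)$ are the four additions.

**Theorem 1** (Consistency). *Assume $(B_1)$–$(B_3)$, $(C)$, and $(D_1)$–$(D_4)$. If $\sqrt{n_p}\,\lambda_n\to\infty$ and $p_n^3/n\to0$, then $Q_n$ has a local minimizer with probability tending to one, and this minimizer can be chosen root-$n_p$ consistent.*

**Theorem 2** (Oracle property). *Under the conditions of Theorem 1, every root-$n_p$ consistent local minimizer has the following properties.*

(i) *Sparsity: $P(\hat{\boldsymbol\beta}_{n2}=\mathbf 0)\to1$.*

(ii) *Asymptotic normality: for any unit vectors $\mathbf e_n\in\mathbb R^{s_n}$,*

$$\sqrt n\,\mathbf e_n'\mathbf G_{n11}^{1/2}(\hat{\boldsymbol\beta}_{n1}-\boldsymbol\beta_{n1}^*)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2(\boldsymbol\omega)).$$

*Moreover, with a remainder that is small in Euclidean norm,*

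$$\sqrt n(\hat{\boldsymbol\beta}_{n1}-\boldsymbol\beta^*_{n1})=-\frac{\mathbf G_{n11}^{-1}}{\boldsymbol\omega'\mathbf g}\,\frac1{\sqrt n}\sum_{i=1}^n(Z_{i1}-\boldsymbol\mu_{n1})\zeta_i+o_p(1). \tag{2.2}$$

**Remark 1.** The limit in JJS is displayed with a vector $\mathbf c_n$ and a matrix $\boldsymbol\Sigma_{\lambda_n}$, formed from the first and second derivatives of the penalty at the nonzero coefficients. By $(B_3)$ both are exactly zero for large $n$, as JJS note in their Remark 1. Thus (ii) is their conclusion. Their penalty conditions $(A_1)$–$(A_4)$ and the condition $\lambda_n\to0$ need not be assumed separately.

## 3. The Added Conditions

Suppose that $s_n$ and the law of $Z_{i1}$ do not depend on $n$, although $p_n$ may diverge. Then $(D_4)$ is trivial, and $(D_2)$–$(D_3)$ follow from $(B_2)$ by dominated convergence. In this case we obtain the theorem of JJS for all nonnegative weights with no other addition.

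For a growing submodel, $(D_2)$–$(D_3)$ hold if $\lambda_{\min}(\mathbf G_{n11})$ is bounded away from zero and $\sup_{\|v\|=1}E|v'Z_{i1}|^3$ is bounded. Indeed, a large constant $T_n$ then works in $(D_2)$, and $E\|Z_{i1}\|^3=O(s_n^{3/2})=o(\sqrt n)$.

We do not claim that the added conditions are the weakest possible, but each is needed in the following sense.

**Proposition 1.** (a) *If $\omega_k<0$ for some $k$ then, in every model, $Q_n$ has no local minimizer whenever $n\tau_k$ is not an integer.*

(b) *For each of $(D_2)$, $(D_3)$, and $(D_4)$, there is a linear model that satisfies all the other assumptions, including those of JJS, and in which the conclusion of Theorem 1 or 2 fails. The exponent $1/2$ in $(D_4)$ cannot be lowered.*

## Appendix. Conditions and Proofs

### A.1. Regularity conditions

All constants are independent of $n$. This is also how we read the moment bounds of JJS, and $(B_1)$ makes precise their "large enough" neighborhood.

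(i) *Conditions of JJS.*

$(B_1)$ On a ball $\Omega_n$ about $\boldsymbol\beta_n^*$ whose radius is of larger order than $n_p^{-1/2}$, the Hessian of $f(\mathbf x,\cdot)$ exists, is Lipschitz with constant $M(\mathbf x)$, and has entries bounded by $N_{jl}(\mathbf x)$. The moments $EM^2(\mathbf x_i)$ and $EN_{jl}^2(\mathbf x_i)$ are uniformly bounded.

$(B_2)$ $\mathrm{Var}(Z_i)$ is positive definite, and the eigenvalues of $E(Z_iZ_i')$ lie in $[d_1,d_2]\subset(0,\infty)$.

$(B_3)$ $\min_{j\le s_n}|\beta_{nj}^*|/\lambda_n\to\infty$.

$(C)$ The density $g$ is positive and continuous at each $b_k^*$.

(ii) *Added conditions.*

$(D_1)$ $\omega_k\ge0$ for all $k$.

$(D_2)$ There are $d_3>0$ and positive $T_n=o\{\sqrt n/(p_n\log n)\}$ such that $E\min\{(v'Z_{i1}+t)^2,T_n^2\}\ge d_3$ whenever $\|v\|^2+t^2=1$.

$(D_3)$ $E\{\|Z_{i1}\|^2\min(1,\|Z_{i1}\|/\sqrt n)\}\to0$.

$(D_4)$ Either $s_n$ is bounded, or $g(b_k^*+t)-g_k=O(|t|^{1/2})$ as $t\to0$ for each $k$.

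### A.2. Proofs of the theorems

We drop most subscripts $n$. The letters $c,C$ denote positive constants, $\|\cdot\|_F$ is the Frobenius norm, and $\sum$ runs over whichever of $i\le n$ and $k\le K$ appear. We repeatedly use the fact that a nonnegative variable is $O_p(\alpha_n)$, or $o_p(\alpha_n)$, if its conditional mean is.

*Local coordinates.* Write $u=\sqrt n(\boldsymbol\beta-\boldsymbol\beta^*,\mathbf b-\mathbf b^*)=(u_1,u_2,u_b)$. A bar sets the second block to zero: $\bar u=(u_1,0,u_b)$. Put

$$m_{ik}(u)=f(\mathbf x_i,\boldsymbol\beta)-f(\mathbf x_i,\boldsymbol\beta^*)+b_k-b_k^*,\qquad \varepsilon_{ik}=\varepsilon_i-b_k^*,\qquad \eta_{ik}=I(\varepsilon_{ik}<0)-\tau_k,$$

so that the residuals are $\varepsilon_{ik}-m_{ik}(u)$. Let $A_i=\nabla^2m_{ik}(0)$ and $z_{ik}=\nabla m_{ik}(0)=n^{-1/2}(Z_i',\iota_k')'$, where $\iota_k$ is the $k$th coordinate vector of $\mathbb R^K$.

We work in the ball $\mathcal B=\{\|u\|\le R\}$. Let $R/\sqrt p\to\infty$ so slowly that $\boldsymbol\beta\in\Omega_n$ on $\mathcal B$ and

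$$R=o\big(\min\{n^{1/4},\ \sqrt n/p,\ \sqrt n/T_n,\ \sqrt n\lambda_n\}\big).$$

This is possible because $\sqrt p$ is of smaller order than each entry.

Put $M_i=n^{-3/2}R^2M(\mathbf x_i)$ and $H_i=n^{-1}\{\sum_{j,l}N_{jl}^2(\mathbf x_i)\}^{1/2}+M_i$. Then $\|A_i\|_F+M_i\le H_i$, $EH_i^2=O(p^2/n^2)$, and $\sum M_i=o_p(1)$. On $\mathcal B$ we have $\|\nabla^2m_{ik}\|\le H_i$ and

$$\|\nabla m_{ik}(u)-z_{ik}-A_iu\|\le M_i,\qquad |m_{ik}(u)-z_{ik}'u|\le R(\|A_iu\|+M_i). \tag{A.1}$$

Fix $\delta_0>0$ such that $c\le g(b_k^*+t)\le C$ for $|t|\le2\delta_0$ and all $k$.

*The point $U$.* Define

$$W=\sum\omega_k\eta_{ik}z_{ik},\qquad \hat J=\sum\omega_kg_k\bar z_{ik}\bar z_{ik}',\qquad J=E\hat J,\qquad U=-J^{-1}\bar W .$$

The inverse is taken on the subspace $\{u_2=0\}$, where the eigenvalues of $J$ lie in $[c,C]$ by $(B_2)$ and $(D_2)$. Since $E\|W\|^2=O(p)$, we have $\|U\|=O_p(\sqrt p)=o_p(R)$. Write $U=\sum_i\xi_i$, where $\xi_i=-J^{-1}\sum_k\omega_k\eta_{ik}\bar z_{ik}$.

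We record three facts. First, $(D_3)$ gives $\ell_n=\sum E\min(\|\bar z_{ik}\|^2,\|\bar z_{ik}\|^3)\to0$. In $\hat J$, the terms with $\|\bar z_{ik}\|\le1$ have total variance $O(\ell_n)$, and the others have total expected norm $O(\ell_n)$. Hence

$$\sum\|\bar z_{ik}\|^3=o_p(1),\qquad \|\hat J-J\|_F=o_p(1). \tag{A.2}$$

We may therefore assume $\|\hat J\|\le C$.

Second, let $E_X$ denote expectation given the covariates. Under it the $\xi_i$ are independent and centered. For a vector $v$ determined by the covariates, $|v'\xi_i|\le w_i:=\sum_k\omega_k|v'J^{-1}\bar z_{ik}|$, and $\sum w_i^2\le C\|\bar v\|^2$. Thus $E_X(v'U)^4\le3(\sum w_i^2)^2\le C\|\bar v\|^4$. It follows that, for $v$ and a matrix $A$ determined by the covariates,

$$E_X|v'U|^q\le C\|\bar v\|^q\quad(1\le q\le4),\qquad E_X\|AU\|^2\le C\|A\|_F^2. \tag{A.3}$$

The same bounds hold for $U-\xi_i$.

Third, let $\mathcal F$ be generated by the covariates and all the $\eta_{ik}$, so that $U$ is $\mathcal F$-measurable. Given $\mathcal F$, the error $\varepsilon_i$ is only restricted to one of $K+1$ fixed intervals of positive probability. It therefore has a conditional density at most $Cg$. For $\mathcal F$-measurable $t$ and $h$ with $|t|\le\delta_0$ and $h\ge0$,

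$$P(|\varepsilon_{ik}-t|\le h\mid\mathcal F)\le Ch. \tag{A.4}$$

Finally, put $\gamma_i=\|A_iU\|+H_i$. By (A.1)–(A.3),

$$\sum\gamma_i^2=O_p(p^2/n),\qquad \sum\{m_{ik}(U)-z_{ik}'U\}^2=o_p(1),\qquad \sum|m_{ik}(U)|^3=o_p(1). \tag{A.5}$$

So we may also assume $\|U\|<R-1$ and $\max|m_{ik}(U)|\le\delta_0$.

*The score.* Let $I_{ik}(v)$ be either $I\{\varepsilon_{ik}<m_{ik}(v)\}$ or $I\{\varepsilon_{ik}\le m_{ik}(v)\}$. At $v=U$ these agree almost surely. Define

$$S(u,v)=\sum\omega_k\{I_{ik}(v)-\tau_k\}\nabla m_{ik}(u).$$

This is the gradient of the loss at $u$ when the signs of the residuals are taken at $v$.

**Lemma A.1.** *Uniformly over $u\in\mathcal B$, $\|v-U\|\le1$, and the choices of $I_{ik}(v)$,*

$$\|S(u,v)-S(0,v)\|=o_p(1)(1+\|u-U\|),\qquad \|S(0,v)\|_\infty=O_p(\sqrt p).$$

**Proof.** Let $a_{ik}=|z_{ik}'U|+\|z_{ik}\|+R\gamma_i$ and $\chi_{ik}=I(|\varepsilon_{ik}|\le a_{ik})$. Then $\sum a_{ik}^2=O_p(p)$. By (A.1), $|m_{ik}(v)|\le a_{ik}$, so $I_{ik}(v)-\tau_k$ differs from $\eta_{ik}$ by at most $\chi_{ik}$. Also by (A.1), $\|\nabla m_{ik}(u)-z_{ik}\|\le\gamma_i(1+\|u-U\|)$. Therefore

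$$\|S(u,v)-S(0,v)\|\le R\Big\|\sum\omega_k\eta_{ik}A_i\Big\|_F+C\sum M_i+(1+\|u-U\|)\sum\gamma_i\chi_{ik}.$$

The first term is $O_p(Rp/\sqrt n)=o_p(1)$, by its second moment, and the second is $o_p(1)$. By (A.4) and the Cauchy–Schwarz inequality, the last sum has conditional mean at most $C\sum\gamma_ia_{ik}=O_p(p^{3/2}/\sqrt n)=o_p(1)$.

For the second claim, let $z_{ikj}$ be the $j$th entry of $z_{ik}$. Distinguishing whether or not $a_{ik}\le\sqrt p\,|z_{ikj}|$ gives

$$|S_j(0,v)|\le\|W\|+\sum|z_{ikj}|\,I(|\varepsilon_{ik}|\le\sqrt p\,|z_{ikj}|)+p^{-1/2}\sum a_{ik}\chi_{ik}.$$

The outer terms do not depend on $j$ and are $O_p(\sqrt p)$, the last by (A.4). Since $Ez_{ikj}^2\le C/n$, the middle term has mean at most $C\sqrt p$ and variance at most $C$. Its squared deviations from the mean, summed over $j$, are thus $O_p(p)$. So its maximum over $j$ is $O_p(\sqrt p)$. ∎

**Lemma A.2.** $\|\bar S(0,U)\|=o_p(1)$.

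**Proof.** Put $G_k(t)=G(b_k^*+t)-\tau_k$ and

$$\psi_{ik}(t)=I(\varepsilon_{ik}<t)-I(\varepsilon_{ik}<0)-G_k(t),\qquad r_{ik}=G_k(m_{ik}(U))-g_kz_{ik}'U .$$

Since $\bar W=-JU$,

$$\bar S(0,U)=(\hat J-J)U+\sum\omega_kr_{ik}\bar z_{ik}+\sum\omega_k\psi_{ik}(m_{ik}(U))\,\bar z_{ik}.$$

The first term is $o_p(1)$ by (A.2) and (A.3).

The second has norm at most $C(\|\hat J\|\sum r_{ik}^2)^{1/2}$. Under the Hölder condition, $\{G_k(t)-g_kt\}^2=O(|t|^3)$, so (A.5) gives $\sum r_{ik}^2=o_p(1)$. If instead $s_n$ is bounded, then $\sum m_{ik}(U)^2=O_p(1)$ by (A.3) and (A.5), and $G_k(t)-g_kt=o(|t|)$ gives the same conclusion.

For the third term, fix $k$ and condition on the covariates. For $u$ with $u_2=0$, let $t_i(u)$ be the value of $m_{ik}$ at the projection of $u$ onto $\mathcal B$, truncated to $[-\delta_0,\delta_0]$. Put $\phi_i(u)=\psi_{ik}(t_i(u))$. On the event assumed above, $t_i(U)=m_{ik}(U)$, so it suffices to bound $\sum_i\phi_i(U)\bar z_{ik}$.

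The function $t_i$ is Lipschitz with constant $\kappa_i=\|\bar z_{ik}\|+RH_i$. Moreover, $\|\xi_i\|\le C\kappa_i$, and $\kappa:=\sum\kappa_i^3=o_p(1)$ by (A.2). For fixed $u$ and $h$, the bound on the density gives

$$E_X\phi_i(u)=0,\qquad E_X\phi_i(u)^2\le C|t_i(u)|,\qquad E_X\sup_{\|v\|\le h}|\phi_i(u+v)-\phi_i(u)|\le C\kappa_ih. \tag{A.6}$$

Let $U^{(i)}=U-\xi_i$ and $U^{(ij)}=U-\xi_i-\xi_j$. Since $U^{(i)}$ does not involve $\varepsilon_i$, (A.6) shows that replacing each $\phi_i(U)$ by $\phi_i(U^{(i)})$ changes the sum by at most $C\kappa$ in expected norm. The projection only shrinks $u$ by a scalar, so (A.1) and (A.3) give $E_X|t_i(U^{(i)})|\le C\kappa_i$. Hence $E_X\phi_i(U^{(i)})^2\le C\kappa_i$.

For $i\ne j$,

$$E_X\,\phi_i(U^{(i)})\phi_j(U^{(j)})=E_X\{\phi_i(U^{(i)})-\phi_i(U^{(ij)})\}\{\phi_j(U^{(j)})-\phi_j(U^{(ij)})\},$$

because each of the three extra products integrates to zero over $\varepsilon_i$ or $\varepsilon_j$. Bound the two factors by the suprema in (A.6) at $u=U^{(ij)}$, with $h=C\kappa_j$ and $h=C\kappa_i$ respectively. Given $U^{(ij)}$ these suprema are independent, so the expectation is at most $C\kappa_i^2\kappa_j^2$ in absolute value. Therefore

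$$E_X\Big\|\sum_i\phi_i(U^{(i)})\bar z_{ik}\Big\|^2\le C(\kappa+\kappa^2)=o_p(1).\qquad∎$$

Let $\Lambda_{ik}(u,v)\ge0$ be the distance from $\varepsilon_{ik}$ to the complement of the open interval with endpoints $m_{ik}(u)$ and $m_{ik}(v)$. It is $1$-Lipschitz in each endpoint.

**Lemma A.3.** *There is $c_0>0$ such that, for each $\delta>0$, with probability tending to one,*

$$\sum\omega_k\Lambda_{ik}(u,v)\ge c_0\|u-v\|^2$$

*for all $u,v\in\mathcal B$ with $\|u-v\|\ge\delta$ and $\|u_2-v_2\|\le c_0\|u-v\|$.*

**Proof.** Fix such a pair. Put $\Delta=u-v$ and $h=\|\Delta\|/\sqrt n$, and choose $k$ to maximize $|\Delta_{b,k}|$. For $c_0\le1/2$ we have $\|\Delta_1\|^2+\Delta_{b,k}^2\ge\|\Delta\|^2/(2K)$.

The variable $Y_i=\{m_{ik}(u)-m_{ik}(v)\}/h$ differs from $(Z_{i1}'\Delta_1+\Delta_{b,k})/\|\Delta\|$ by at most $c_0\sqrt{d_2}+O(Rp/\sqrt n)$ in $L^2$. By $(D_2)$, $E\min(Y_i^2,T_n^2)\ge d_3/(4K)$ if $c_0$ is small and $n$ is large. Chebyshev's inequality gives $T_n^2P(|m_{ik}(v)|>\delta_0)=O(T_n^2R^2/n)=o(1)$. Hence

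$$E\big[\min(Y_i^2,T_n^2)\,I\{|m_{ik}(v)|\le\delta_0\}\big]\ge d_3/(8K).$$

For large $n$, $hT_n\le\delta_0$. When $|m_{ik}(v)|\le\delta_0$, the interval defining $\Lambda_{ik}$ thus contains a subinterval of $[-2\delta_0,2\delta_0]$ of length $l=h\min(|Y_i|,T_n)$. The distance to the complement of that subinterval has integral $l^2/4$. Consequently,

$$\sum_iE\min(\Lambda_{ik},hT_n)\ge c\,nh^2=c\|\Delta\|^2,$$

where $c$ depends on neither $c_0$ nor $\delta$.

Chernoff's inequality says that a sum of independent $[0,B]$-valued variables with total mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/(8B)}$. So $\sum_i\Lambda_{ik}\ge c\|\Delta\|^2/2$, except with probability at most $\exp\{-c\delta\sqrt n/(8T_n)\}$.

The set of admissible pairs has an $n^{-1}$-net of $\exp\{O(p\log n)\}$ admissible pairs. Since $p\log n=o(\sqrt n/T_n)$, the bound holds on the whole net with probability tending to one. The sum in the lemma has Lipschitz constant at most $C\sum(\|z_{ik}\|+RH_i)=o_p(n)$. Passing from the net to all pairs therefore costs $o_p(1)$, which is negligible beside $\delta^2$. Take $c_0<c\min_k\omega_k/2$. ∎

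**Proof of Theorems 1 and 2.** By $(B_3)$ and $R=o(\sqrt n\lambda_n)$, the penalty on $\mathcal B$ equals $\sqrt n\lambda_n\|u_2\|_1$ plus a constant. Let $u\in\mathcal B$, and let $\Delta$ satisfy $\Delta_2=u_2$ and $u-\Delta\in\mathcal B$. For a suitable choice of the $I_{ik}(u)$,

$$\dot Q(u,\Delta):=\lim_{t\downarrow0}\frac{Q_n(u)-Q_n(u-t\Delta)}t=\Delta'S(u,u)+\sqrt n\lambda_n\|u_2\|_1. \tag{A.7}$$

If this is positive, then $u$ is neither a local minimizer nor a minimizer over $\mathcal B$.

Take $\Delta=u-U$. The number $w_{ik}=\Delta'\nabla m_{ik}(u)$ is within $h_i=H_i\|\Delta\|^2$ of $m_{ik}(u)-m_{ik}(U)$. We claim that

$$w_{ik}\{I_{ik}(u)-I_{ik}(U)\}\ge\Lambda_{ik}(u,U)-h_i\,I\{|\varepsilon_{ik}-m_{ik}(U)|\le h_i\}. \tag{A.8}$$

If the two indicators on the left agree, then $\Lambda_{ik}=0$ and the claim is clear. Otherwise $\varepsilon_{ik}$ lies between $m_{ik}(U)$ and $m_{ik}(u)$, and the left side is at least

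$$|m_{ik}(u)-m_{ik}(U)|-h_i\ \ge\ \Lambda_{ik}+|\varepsilon_{ik}-m_{ik}(U)|-h_i .$$

This proves (A.8).

Since $h_i\le4R^2H_i$, the subtracted terms in (A.8) total at most

$$\|\Delta\|^2\sum H_i\,I\{|\varepsilon_{ik}-m_{ik}(U)|\le4R^2H_i\}.$$

By (A.4), this sum has conditional mean at most $CR^2\sum H_i^2=o_p(1)$.

Summing (A.8) with weights $\omega_k$ thus gives a lower bound for $\Delta'\{S(u,u)-S(u,U)\}$. Lemmas A.1 and A.2 bound $\Delta'S(u,U)$. Together they give, uniformly over $u\in\mathcal B$,

$$\dot Q(u,\Delta)\ge\sum\omega_k\Lambda_{ik}(u,U)+\{\sqrt n\lambda_n-O_p(\sqrt p)\}\|u_2\|_1-o_p(1)(\|\Delta\|+\|\Delta\|^2). \tag{A.9}$$

Fix $\delta\in(0,1]$ and suppose $\|\Delta\|\ge\delta$. With probability tending to one, the first two terms of (A.9) are nonnegative and one of them is at least $c_0\|\Delta\|^2$. If $\|u_2\|\le c_0\|\Delta\|$, this is the first, by Lemma A.3. Otherwise it is the second, because $\|\Delta\|\le2R=o(\sqrt n\lambda_n)$. Hence, with probability tending to one,

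$$\dot Q(u,u-U)>0\quad\text{for all }u\in\mathcal B\text{ with }\|u-U\|\ge\delta. \tag{A.10}$$

*Consistency.* By (A.10), a minimizer of $Q_n$ over the compact set $\mathcal B$ is within $\delta$ of $U$. It is therefore interior to $\mathcal B$, hence a local minimizer, and its norm is $O_p(\sqrt p)$. This proves Theorem 1.

*Sparsity.* Any root-$n_p$ consistent local minimizer $\hat u$ lies in $\mathcal B$ with probability tending to one, so (A.10) gives $\|\hat u-U\|=o_p(1)$. By Lemma A.1, $\|S(\hat u,\hat u)\|_\infty=O_p(\sqrt p)=o_p(\sqrt n\lambda_n)$. With $\Delta=(0,\hat u_2,0)$, (A.7) is then positive unless $\hat u_2=0$. This proves (i).

*Normality.* In the equation $JU=-\bar W$, multiply the sum of the $K$ intercept rows by $\boldsymbol\mu_{n1}$ and subtract it from the first block. The result is

$$(\boldsymbol\omega'\mathbf g)\,\mathbf G_{n11}U_1=-n^{-1/2}\sum(Z_{i1}-\boldsymbol\mu_{n1})\zeta_i,$$

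which gives (2.2). The eigenvalues of $\mathbf G_{n11}$ lie in $[d_3,d_2]$, and $\|\boldsymbol\mu_{n1}\|^2\le d_2$. So the i.i.d. variables $\mathbf e_n'\mathbf G_{n11}^{-1/2}(Z_{i1}-\boldsymbol\mu_{n1})\zeta_i$ are bounded by $C(1+\|Z_{i1}\|)$. They are centered, have variance $\mathrm{Var}(\zeta_i)$, and satisfy Lindeberg's condition by $(D_3)$. The Lindeberg–Feller theorem gives (ii). ∎

### A.3. Proof of Proposition 1

(a) As a function of $b_k$ alone, $Q_n$ is concave and piecewise linear, with slopes $\omega_k(j-n\tau_k)$ for integers $j$. A concave function is constant near a local minimum, and none of these slopes is zero.

(b) Take $f(\mathbf x,\boldsymbol\beta)=\mathbf x'\boldsymbol\beta$ with all true coefficients equal to one, $K=1$, $\tau_1=1/2$, and $\lambda_n=n^{-1/4}$. The penalty is constant near $\boldsymbol\beta^*$ and the loss is convex, so a consistent local minimizer is a least absolute deviations fit. In each example, with probability tending to one, the sample falls into $p+1$ groups that are fitted separately. Let $q_0,\dots,q_p$ be sample medians of the errors in these groups, and let $B$ be Bernoulli$(1/2)$.

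*Condition $(D_2)$.* Let $p=1$, $x=1+B/n$, and $\varepsilon\sim\mathcal N(0,1)$. All the other conditions hold. The fit satisfies $\hat\beta-1=n(q_1-q_0)$, and $\sqrt n(q_1-q_0)$ has a nondegenerate normal limit. So no local minimizer is consistent.

*Condition $(D_3)$.* Let $p=1$ and $\varepsilon\sim\mathcal N(0,1)$. Let $x=n$ with probability $n^{-2}$, and $x=B$ otherwise. All the other conditions hold, with $T_n=2$, and $\mathbf G_{n11}\to5/4$. With probability tending to one no $x_i$ equals $n$, and then $\hat\beta-1=q_1-q_0$. Since $\sqrt n(q_1-q_0)\to\mathcal N(0,4\sigma^2(\boldsymbol\omega))$ in distribution, the limiting variance in (ii) is $5\sigma^2(\boldsymbol\omega)$.

*Condition $(D_4)$.* Fix $0<\alpha<1/2$ and $\alpha/(1+\alpha)<\nu<1/3$, and let $p=\lfloor n^\nu\rfloor$. Let $\mathbf x=\mathbf 0$ with probability $1/2$. Otherwise let $\mathbf x$ be $\sqrt p$ times a uniformly chosen coordinate vector. Define the error law by

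$$G^{-1}(1/2+t)=t-\tfrac12|t|^{1+\alpha},\qquad |t|<1/2.$$

Its density is positive and Hölder of order $\alpha$ at the median. Here $E\mathbf x\mathbf x'=\mathbf I/2$ and $\mathbf G_{n11}\ge\mathbf I/4$, and all the other conditions hold with $T_n=\sqrt{p+1}$.

The fit is $\hat b=q_0$ and $\hat\beta_j-1=(q_j-q_0)/\sqrt p$, which is root-$n_p$ consistent. For $\mathbf e_n=p^{-1/2}(1,\dots,1)'$, the statistic in (ii) equals

$$\tfrac12\sqrt n\,\Big(p^{-1}\sum_{j\ge1}q_j-q_0\Big).$$

Condition on the group sizes. For $j\ge1$ they are all of order $n/p$, with probability tending to one. Then $q_j\le G^{-1}(1/2+V_j)$, where the $1/2+V_j$ are independent upper medians of uniform samples. These satisfy

$$EV_j=O(p/n),\qquad EV_j^2=O(p/n),\qquad E|V_j|^{1+\alpha}\ge c(p/n)^{(1+\alpha)/2},$$

the last by the asymptotic normality of the median. So the average of the upper bounds has mean at most $-c(p/n)^{(1+\alpha)/2}$ and variance $O(1/n)$. Also $q_0=O_p(n^{-1/2})$. Since $\sqrt n\,(p/n)^{(1+\alpha)/2}\to\infty$, the statistic tends to $-\infty$ in probability. ∎
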